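# A One-Sided Stepsize Condition for the Inertial Projection Method for Strongly Monotone Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the relaxed inertial projection method of Shehu, Gibali and Sagratella for quasi-variational inequalities in real Hilbert spaces. The operator is $\mu$-strongly monotone and $L$-Lipschitz continuous, and the projection onto the feasible set $K(x)$ is $\lambda$-Lipschitz in $x$, with $\lambda<\mu/L$. The known convergence theorem restricts $\lambda$ further and, if $\lambda>0$, keeps the stepsize $\gamma$ in an interval bounded away from zero. With the same inertial rule and nonsummable relaxation parameters $\alpha_k\in\,]0,1]$, we prove strong convergence whenever
$$\gamma\limsup_{k\to\infty}\alpha_k<\gamma_+:=\frac{\mu+\sqrt{\mu^2-\lambda^2L^2}}{L^2}.$$
Thus, arbitrarily small stepsizes are admissible, and all stepsizes are admissible if $\alpha_k\to0$. The plain gradient projection method converges linearly for $0<\gamma<\gamma_+$, and this range is exact for the problem class when $9\mu^2\le 8L^2$. The proofs rest on a merit function built from the support functions of the feasible sets.

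**Keywords** Quasi-variational inequalities · inertial projection method · stepsize · merit function · Hilbert spaces

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal F:\mathcal H\to\mathcal H$, and let $K:\mathcal H\rightrightarrows\mathcal H$ have nonempty, closed and convex values. The *Quasi-Variational Inequality* (QVI) asks for a point $x^*\in K(x^*)$ with
$$\langle\mathcal F(x^*),u-x^*\rangle\ge0\quad\text{for all }u\in K(x^*).\tag{1}$$
A constant $K$ gives a *Variational Inequality* (VI). Projection methods for (1) are usually studied for a $\mu$-strongly monotone and $L$-Lipschitz continuous $\mathcal F$, assuming that the metric projections satisfy
$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad\text{for all }x,y,z\in\mathcal H.\tag{2}$$
This holds, for instance, for a moving set $K(x)=C+m(x)$ with a $\lambda$-Lipschitz mapping $m$; see [1].

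The gradient projection method $x^{k+1}=P_{K(x^k)}(x^k-\gamma\mathcal F(x^k))$ is studied in [1, 2], and its relaxed form in [3]. Shehu, Gibali and Sagratella [4] added an inertial step. Their main result, [4, Theorem 3.1], gives strong convergence if
$$\lambda<1-\sqrt{1-\frac{\mu^2}{L^2}}\qquad\text{and}\qquad\Big|\gamma-\frac{\mu}{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\lambda(2-\lambda)}}{L^2}.\tag{3}$$
The first inequality is the existence condition of Noor and Oettli [5]. The later linear convergence result of Yao, Jolaoso and Shehu [6], for another inertial scheme, also assumes (3).

Nesterov and Scrimali [1] showed that $\lambda<\mu/L$ suffices for unique solvability, and they computed the solution by approximately solving a sequence of VIs. Wachsmuth [7] proved that this bound on $\lambda$ is sharp, and he relaxed it for gradient operators and moving sets. The recent progressive decoupling method [8] also solves one VI per iteration.

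Our subject is the second inequality in (3). It makes the projection step a contraction, and it bounds $\gamma$ from both sides. For $\lambda>0$, a user who does not know the constants cannot satisfy it by taking $\gamma$ small, nor by taking the relaxation parameters $\alpha_k$ small. Sharper distance estimates cannot remove the lower bound, because a step with small $\gamma$ may move away from the solution, whatever the relaxation (Example 4.1).

We show that the lower bound is nevertheless unnecessary, and that the upper bound concerns only the product $\alpha_k\gamma$. Set
$$\gamma_\pm:=\frac{\mu\pm\sqrt{\mu^2-\lambda^2L^2}}{L^2}.\tag{4}$$
For $\mathcal F$ as above and every $K$ satisfying (2) with $\lambda<\mu/L$, we obtain the following results.

1. Theorem 3.1 of [4] remains true with (3) replaced by $\gamma>0$ and $\gamma\limsup_k\alpha_k<\gamma_+$. The algorithm is unchanged. For constant $\alpha_k$, we give an explicit error estimate.
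2. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, the method converges for every $\gamma>0$. This holds with the inertial rule of [4], and also with arbitrary inertial parameters in $[0,\theta]$, $\theta<1$. No constant of the problem has to be known.
3. If $9\mu^2\le8L^2$, the gradient projection method with stepsize $\gamma>0$ converges on all problems of this class if and only if $\gamma<\gamma_+$.

These results concern the admissible parameters. We do not claim a better complexity than that of the two-level method in [1].

For finite-dimensional VIs with a smooth, strongly monotone operator, Fukushima [9] showed that the projection direction decreases a regularized gap function for every $\gamma$. Our merit function plays this role for QVIs. The averaging of past normal vectors in its analysis was suggested by the multipliers of Zames and Falb [10]; see [11] for their use in optimization.

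Section 2 contains the assumptions and auxiliary lemmas. Section 3 constructs the merit function and proves the convergence theorems. Section 4 gives examples that delimit these theorems, and Section 5 concludes.

## 2 Preliminaries

The following hypotheses are in force in Sections 2 and 3.

**Assumption 2.1** There are constants $0<\mu\le L$ and $0\le\lambda<\mu/L$ such that:

- for all $x,y\in\mathcal H$, we have $\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\mu\|x-y\|^2$ and $\|\mathcal F(x)-\mathcal F(y)\|\le L\|x-y\|$;
- the sets $K(x)$ are nonempty, closed and convex, and (2) holds.

We write
$$T_\gamma(x):=P_{K(x)}(x-\gamma\mathcal F(x)),\qquad S_x(p):=\sup_{u\in K(x)}\langle p,u\rangle.$$
In terms of the support function $S_x$, the usual characterization of the projection reads
$$u=P_{K(x)}(z)\iff u\in K(x)\ \text{ and }\ S_x(z-u)=\langle z-u,u\rangle.\tag{5}$$
Hence, for each $\gamma>0$, the solutions of (1) are exactly the fixed points of $T_\gamma$.

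We first express (2) through support functions. For compact sets in $\mathbb R^n$, the Lipschitz constant in the next lemma is the Demyanov distance; see [12].

**Lemma 2.1** *The convex set $D:=\{p\in\mathcal H:S_x(p)<\infty\}$ does not depend on $x$. For all $x,y\in\mathcal H$, the function $S_x-S_y$ is Lipschitz on $D$ with constant $\lambda\|x-y\|$.*

*Proof* The function
$$\psi_x(z):=\sup_{u\in K(x)}\Big\{\langle z,u\rangle-\tfrac12\|u\|^2\Big\}=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}^2(z,K(x))$$
is Fréchet differentiable with gradient $P_{K(x)}$; see [13, Chapter 12]. By (2), $\psi_x-\psi_y$ is Lipschitz with constant $\lambda\|x-y\|$. So, for $p,q\in\mathcal H$ and $t>0$,
$$\frac{\psi_x(tp)}t+\frac{\psi_y(tq)}t\le\frac{\psi_y(tp)}t+\frac{\psi_x(tq)}t+\lambda\|x-y\|\|p-q\|.$$
As $t\to\infty$, the quotient $\psi_x(tp)/t=\sup_{u\in K(x)}\{\langle p,u\rangle-\|u\|^2/(2t)\}$ increases to $S_x(p)$. Therefore, in $]-\infty,\infty]$,
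$$S_x(p)+S_y(q)\le S_y(p)+S_x(q)+\lambda\|x-y\|\|p-q\|.$$
Taking $q=0$ and using the symmetry in $x,y$ gives the first claim. Taking $p,q\in D$ gives the second. □

**Lemma 2.2** *For all $x,y,z,z'\in\mathcal H$,*
$$\|P_{K(x)}(z)-P_{K(y)}(z')\|^2\le\|z-z'\|^2+\lambda^2\|x-y\|^2.$$

*Proof* Put $u=P_{K(x)}(z)$, $u'=P_{K(y)}(z')$, $p=z-u$ and $p'=z'-u'$. By (5) and Lemma 2.1, $p,p'\in D$ and
$$\langle p-p',u-u'\rangle\ge S_x(p)-S_y(p)+S_y(p')-S_x(p')\ge-\lambda\|x-y\|\|p-p'\|.$$
Consequently,
$$\|z-z'\|^2\ge\|u-u'\|^2+\|p-p'\|^2-2\lambda\|x-y\|\|p-p'\|\ge\|u-u'\|^2-\lambda^2\|x-y\|^2.\qquad\square$$

Our analysis uses a reference stepsize $h\in\,]\gamma_-,\gamma_+[$, which does not enter the algorithm. The choice $h=\mu/L^2$ is always possible. Set
$$\sigma:=\sqrt{1-2\mu h+L^2h^2},\qquad\delta:=\frac{1-\sigma^2-\lambda^2}2,\qquad\beta:=1-\delta.\tag{6}$$
The mapping $I-h\mathcal F$ is $\sigma$-Lipschitz. By (4), $\delta\in\,]0,\frac12]$, and
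$$\sigma^2+\lambda^2=1-2\delta\le\beta^2.\tag{7}$$
By Lemma 2.2, $T_h$ is a $\beta$-contraction. This recovers the result of [1] that (1) has a unique solution $x^*$, and it gives
$$\delta\|x-x^*\|\le\|T_h(x)-x\|\quad\text{for all }x\in\mathcal H.\tag{8}$$

We also need a lemma of Xu [14].

**Lemma 2.3** *Let $u_k\ge0$ satisfy $u_{k+1}\le(1-a_k)u_k+a_kb_k+e_k$, where $a_k\in[0,1]$, $\sum_ka_k=\infty$, $\limsup_kb_k\le0$, $e_k\ge0$ and $\sum_ke_k<\infty$. Then $u_k\to0$.*

## 3 The Inertial Method

We study the following method, which is [4, Algorithm 3.1].

**Algorithm 3.1**

*Initialization:* Fix $\gamma>0$ and $x^0,x^1\in\mathcal H$.

*Iterative step:* For $k=1,2,\dots$, choose $\theta_k\ge0$ and $\alpha_k\in\,]0,1]$, and set
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kT_\gamma(y^k).$$

The inertial rule of [4] takes $\eta\ge3$ and tolerances $\epsilon_k$, which we allow to be zero, and requires
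$$0\le\theta_k\le\frac{k-1}{k+\eta-1},\qquad\theta_k\|x^k-x^{k-1}\|\le\epsilon_k.\tag{9}$$

**Remark 3.1** The choice $\theta_k=0$ satisfies (9) with $\epsilon_k=0$. It gives the relaxed method of [3] and, if also $\alpha_k=1$, the gradient projection method.

Given $\gamma>0$ and $h\in\,]\gamma_-,\gamma_+[$, define
$$a:=\min\Big\{1,\frac h\gamma\Big\},\qquad b:=\min\Big\{1,\frac\gamma h\Big\},\qquad c:=\frac{\delta b}2,\qquad B:=\frac4{\sqrt{ab}}.\tag{10}$$
The next lemma provides the substitute for the distance to the solution on which all our convergence results rest.

**Lemma 3.1** *For every $\gamma>0$ and $h\in\,]\gamma_-,\gamma_+[$, there is a function $V:\mathcal H\to[0,\infty[$ such that:*

*(i) $V$ is $B$-Lipschitz and $V(x^*)=0$;*

*(ii) $V(x)\ge\delta\|x-x^*\|$ for all $x\in\mathcal H$;*

*(iii) $V\big((1-\alpha)x+\alpha T_\gamma(x)\big)\le(1-c\alpha)V(x)$ for all $x\in\mathcal H$ and $\alpha\in[0,a]$.*

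*Proof* Let $\operatorname{Lip}$ denote the least Lipschitz constant of a function on $D$, and put $\Phi_x:=S_x-\langle\cdot,x\rangle$ on $D$. By Lemma 2.1,
$$\operatorname{Lip}(\Phi_x-\Phi_y)\le2\|x-y\|.\tag{11}$$
Let $\mathcal P$ be the set of pairs $(\varphi,q)$ such that $q\in D$, the function $\varphi:D\to[0,\infty[$ is convex, and $\operatorname{Lip}(\varphi-\Phi_x)$ is finite for one, hence for every, $x$. For $x\in\mathcal H$ and $(\varphi,q)\in\mathcal P$, set
$$s:=\|q+h\mathcal F(x)\|,\qquad\rho:=\operatorname{Lip}(\varphi-\Phi_x),\qquad N:=\frac{s^2}a+\frac{\rho^2}b,$$
and define
$$E(x;\varphi,q):=2\varphi(q)+\frac N\beta,\qquad V(x):=\inf_{(\varphi,q)\in\mathcal P}\sqrt{E(x;\varphi,q)}.\tag{12}$$
Thus $\varphi(q)$ is an approximation of the gap $\Phi_x(-h\mathcal F(x))$, while $\rho$ and $s$ measure the errors in the function and in its argument.

*Step 1: proof of (i).* Since $x^*$ solves (1), we have $\Phi_{x^*}\ge0$, $-h\mathcal F(x^*)\in D$ and $\Phi_{x^*}(-h\mathcal F(x^*))=0$. So the pair $(\Phi_{x^*},-h\mathcal F(x^*))$ belongs to $\mathcal P$, and it shows that $V(x^*)=0$.

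Now fix $(\varphi,q)\in\mathcal P$. The mapping $h\mathcal F=I-(I-h\mathcal F)$ is $2$-Lipschitz. Together with (11), this shows that $s$ and $\rho$ are $2$-Lipschitz in $x$. The number $\sqrt E$ is the Euclidean norm of
$$\big(\sqrt{2\varphi(q)},\ s/\sqrt{a\beta},\ \rho/\sqrt{b\beta}\big).$$
It is therefore Lipschitz in $x$ with constant $2\sqrt{(a+b)/(ab\beta)}\le B$. Taking the infimum preserves this bound.

*Step 2: a basic inequality, and proof of (ii).* Fix $x\in\mathcal H$, $(\varphi,q)\in\mathcal P$ and $\kappa>0$. Put
$$u:=T_{\kappa h}(x),\qquad v:=\frac{u-x}\kappa,\qquad p:=-h\mathcal F(x)-v,$$
$$\chi:=S_x-\langle\cdot,u\rangle=\Phi_x-\kappa\langle\cdot,v\rangle.$$
The function $\chi$ is convex, and it is nonnegative because $u\in K(x)$. Since $\kappa p=x-\kappa h\mathcal F(x)-u$, (5) yields $p\in D$ and $\chi(p)=0$. Hence,
$$\begin{aligned}\varphi(p)+\chi(q)&=\varphi(q)+(\varphi-\chi)(p)-(\varphi-\chi)(q)\\&\le\varphi(q)+\rho\|p-q\|+\kappa\langle p-q,v\rangle.\end{aligned}$$
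From $\|(p-q)+v\|=s$ we get $2\langle p-q,v\rangle=s^2-\|p-q\|^2-\|v\|^2$. Moreover, $2\rho\|p-q\|\le\rho^2/\kappa+\kappa\|p-q\|^2$. It follows that
$$0\le2\big[\varphi(p)+\chi(q)\big]\le2\varphi(q)+Q-\kappa\|v\|^2,\qquad Q:=\kappa s^2+\frac{\rho^2}\kappa.\tag{13}$$
For $\kappa=1$, this gives
$$\|T_h(x)-x\|^2\le2\varphi(q)+s^2+\rho^2\le E(x;\varphi,q).$$
Now (ii) follows from (8).

*Step 3: updating the pair.* From here on, take $\kappa=\gamma/h=b/a$ in Step 2, so that $u=T_\gamma(x)$. For $\alpha\in[0,a]$, put
$$\omega:=\alpha/a,\qquad\tau:=\kappa\alpha=b\omega,\qquad m:=ab\omega=b\alpha.$$
Then $0\le m\le\omega\le1$. Since $\max\{a,b\}=1$, the numbers $\alpha$ and $\tau$ are $m$ and $\omega$ in some order. Define
$$x^+:=(1-\alpha)x+\alpha u=x+\tau v,\qquad\varphi^+:=(1-\alpha)\varphi+\alpha\chi,\qquad q^+:=(1-\tau)q+\tau p.$$
Note that the function and its argument are averaged with different weights. With $G:=I-h\mathcal F$, direct substitution gives
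$$\begin{aligned}q^++h\mathcal F(x^+)&=(1-\tau)\big(q+h\mathcal F(x)\big)+G(x)-G(x^+),\\\varphi^+-\Phi_{x^+}&=(1-\alpha)(\varphi-\Phi_x)+S_x-S_{x^+}.\end{aligned}$$
In particular, $(\varphi^+,q^+)\in\mathcal P$. Let $s^+,\rho^+,N^+,E^+$ be the quantities associated with $(x^+;\varphi^+,q^+)$. The two identities and Lemma 2.1 imply
$$s^+\le(1-\tau)s+\tau\sigma\|v\|,\qquad\rho^+\le(1-\alpha)\rho+\alpha\lambda\kappa\|v\|.$$
We square these bounds using convexity. Since $\tau/a=\omega\kappa$ and $\alpha/b=\omega/\kappa$, we obtain from (7) that
$$\begin{aligned}N^+&\le N+\omega\kappa\big(\sigma^2\|v\|^2-s^2\big)+\frac\omega\kappa\big(\lambda^2\kappa^2\|v\|^2-\rho^2\big)\\&\le N-\omega Q+\beta^2\omega\kappa\|v\|^2.\end{aligned}\tag{14}$$

*Step 4: proof of (iii).* By the convexity of $\varphi$ and $\chi$, and since $\chi(p)=0$,
$$\varphi^+(q^+)\le(1-\alpha)(1-\tau)\varphi(q)+(1-\alpha)\tau\,\varphi(p)+\alpha(1-\tau)\chi(q).$$
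The first coefficient equals $(1-m)(1-\omega)$, and each of the other two is at most $(1-m)\omega$. As $\varphi,\chi\ge0$ and $1-m\le1-\delta m$, we get
$$\varphi^+(q^+)\le(1-\delta m)\Big[(1-\omega)\varphi(q)+\omega\big(\varphi(p)+\chi(q)\big)\Big].$$
By (13),
$$2\varphi^+(q^+)\le(1-\delta m)\big[2\varphi(q)+\omega Q-\omega\kappa\|v\|^2\big].\tag{15}$$
Divide (14) by $\beta$ and add (15). The coefficient of $\omega\kappa\|v\|^2$ in the sum is $\beta-(1-\delta m)\le0$. The coefficient of $\omega Q$ is at most $1-1/\beta=-\delta/\beta$. Thus,
$$E^+\le2(1-\delta m)\varphi(q)+\frac{N-\delta\omega Q}\beta.$$
Finally, $Q=b\,(s^2/a)+a\,(\rho^2/b)\ge abN$, so that $\omega Q\ge mN$. Therefore,
$$V(x^+)^2\le E^+\le(1-\delta m)E=(1-2c\alpha)E\le(1-c\alpha)^2E.$$
Taking the infimum over $(\varphi,q)\in\mathcal P$ proves (iii). □

We can now prove the main result.

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1 with the rule (9). Suppose that $\gamma>0$ and $\{\alpha_k\}\subset\,]0,1]$ satisfy $\sum_k\alpha_k=\infty$ and*
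$$\gamma\limsup_{k\to\infty}\alpha_k<\gamma_+.\tag{16}$$
*If $\sum_k\epsilon_k<\infty$, or if $\epsilon_k/\alpha_k\to0$, then $\{x^k\}$ converges strongly to the solution $x^*$ of (1).*

*Proof* Choose $h$ with $\max\{\gamma_-,\gamma\limsup_k\alpha_k\}<h<\gamma_+$, and let $V$ be given by Lemma 3.1. For all large $k$, we have $\alpha_k\le a$. For these $k$, properties (iii) and (i), together with (9), give
$$V(x^{k+1})\le(1-c\alpha_k)V(y^k)\le(1-c\alpha_k)\big(V(x^k)+B\epsilon_k\big).\tag{17}$$
Apply Lemma 2.3 with $a_k=c\alpha_k$. In the first case, take $b_k=0$ and $e_k=B\epsilon_k$. In the second, take $b_k=B\epsilon_k/(c\alpha_k)$ and $e_k=0$. In both cases $V(x^k)\to0$, and (ii) gives $x^k\to x^*$. □

**Remark 3.2**

1. Theorem 3.1 contains [4, Theorem 3.1]. Indeed, (3) implies $\lambda<\mu^2/L^2\le\mu/L$, and it implies $\gamma<\gamma_+$ because $\lambda(2-\lambda)\ge\lambda^2$.
2. Condition (16) holds whenever $\alpha_k\gamma\le\mu/L^2$ for all large $k$, which can be checked without knowing $\lambda$. It holds for every $\gamma>0$ if $\alpha_k\to0$.
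3. The proofs use $\mathcal F$ only through the fact that $I-h\mathcal F$ is $\sigma$-Lipschitz with $\sigma^2+\lambda^2<1$. If $\mathcal F$ is also the gradient of a convex function, one may take $\sigma=hL-1$ for $h\ge2/(\mu+L)$. Theorem 3.1 then holds on the range $\lambda<2\sqrt{\mu L}/(\mu+L)$ found in [7], with $\gamma_+$ replaced by $(1+\sqrt{1-\lambda^2})/L$.

For constant relaxation, we obtain an explicit estimate.

**Theorem 3.2** *Let Assumption 2.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1 with the rule (9), $\alpha_k=\alpha\in\,]0,1]$ and $0<\alpha\gamma<\gamma_+$. Take $h=\max\{\alpha\gamma,\mu/L^2\}$ in (6) and (10). Then, for all $k\ge1$,*
$$\|x^k-x^*\|\le\frac B\delta\Big[(1-c\alpha)^{k-1}\|x^1-x^*\|+\sum_{j=1}^{k-1}(1-c\alpha)^{k-j}\epsilon_j\Big].\tag{18}$$
*In particular, the convergence is R-linear if $\{\epsilon_k\}$ is zero or decays geometrically. If $\epsilon_k=\epsilon$ for all $k$, the sum in (18) is at most $\epsilon/(c\alpha)$.*

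*Proof* We have $h\in\,]\gamma_-,\gamma_+[$ and $\alpha\le a$, so (17) holds for every $k\ge1$. Iterating it and using $\delta\|x-x^*\|\le V(x)\le B\|x-x^*\|$ gives (18). The other claims follow by summing geometric series. □

**Remark 3.3** For the gradient projection method with $0<\gamma\le\mu/L^2$, the linear factor in (18) is
$$1-\frac{\gamma\mu}4\Big(1-\frac{\lambda^2L^2}{\mu^2}\Big).$$
The constant $B/\delta$ is of order $\gamma^{-1/2}$ as $\gamma\to0$.

Our next theorem dispenses with the rule (9). The weights $t_k$ in its proof are those of Attouch and Cabot [15].

**Theorem 3.3** *Let Assumption 2.1 hold, and let $\gamma>0$ and $\theta\in[0,1[$. Take $h=\mu/L^2$ in (6) and (10), and set*
$$\ell:=3+\gamma L,\qquad\bar\alpha:=\frac{c\delta}{8B\ell^2}.$$
*Let $\{x^k\}$ be generated by Algorithm 3.1 with arbitrary $\theta_k\in[0,\theta]$. Suppose that $\sum_k\alpha_k=\infty$ and that $\alpha_k\le\bar\alpha(1-\theta)^2$ for all large $k$; the latter holds, in particular, if $\alpha_k\to0$. Then $\{x^k\}$ converges strongly to $x^*$, and*
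$$\|x^k-x^*\|=O\Big(\exp\Big(-\frac c2\sum_{j<k}\alpha_j\Big)\Big).$$

*Proof* The mapping $R:=T_\gamma-I$ is $\ell$-Lipschitz, and $R(x^*)=0$. With $d^k:=x^k-x^{k-1}$, the algorithm reads
$$d^{k+1}=\theta_kd^k+\alpha_kR(y^k).\tag{19}$$
Define
$$t_k:=1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots,\qquad z^k:=x^k+\theta_kt_kd^k,\qquad\Delta_k:=\frac{\|d^k\|}{1-\theta}.$$
Then $1\le t_k\le1/(1-\theta)$ and $\theta_{k+1}t_{k+1}=t_k-1$. By (19),
$$z^{k+1}=x^k+t_kd^{k+1}=z^k+t_k\alpha_kR(y^k).\tag{20}$$
Let $M:=2B\ell/c\ge1$ and $Z_k:=\max\{V(z^k),M\Delta_k\}$. Both $x^k$ and $y^k$ lie within distance $\Delta_k$ of $z^k$, so
$$\max\{\|x^k-x^*\|,\|y^k-x^*\|\}\le\frac{V(z^k)}\delta+\Delta_k\le\frac{2Z_k}\delta.\tag{21}$$

Since $\delta\le\mu h\le Lh$, we have $\bar\alpha\le\delta/\ell\le a$. Hence $t_k\alpha_k\le a$ for all large $k$. For these $k$, Lemma 3.1 and (20) give
$$\begin{aligned}V(z^{k+1})&\le V\big(z^k+t_k\alpha_kR(z^k)\big)+B\ell t_k\alpha_k\Delta_k\\&\le(1-ct_k\alpha_k)Z_k+\tfrac12ct_k\alpha_kZ_k\le\big(1-\tfrac12c\alpha_k\big)Z_k.\end{aligned}$$
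For large $k$, (19) and (21) also give
$$M\Delta_{k+1}\le\theta Z_k+\frac{2M\ell\bar\alpha(1-\theta)}\delta Z_k=\frac{1+\theta}2Z_k\le\big(1-\tfrac12c\alpha_k\big)Z_k,$$
where the last step uses $c\alpha_k\le1-\theta$. Thus $Z_{k+1}\le(1-\frac12c\alpha_k)Z_k$ for all large $k$, and (21) completes the proof. □

**Remark 3.4** Theorem 3.3 of [4] also avoids (9), but it requires (3) and, among other conditions, $\alpha_k\ge\frac12$. Our Theorem 3.3 concerns small $\alpha_k$, so neither result contains the other.

Lemma 3.1 also covers the continuous method and vanishing stepsizes.

**Corollary 3.1** *Let Assumption 2.1 hold, and take $h=\mu/L^2$.*

1. *For every $\gamma>0$, each solution of $\dot x=T_\gamma(x)-x$ satisfies $\|x(t)-x^*\|\le(B/\delta)e^{-ct}\|x(0)-x^*\|$ for $t\ge0$.*
2. *If $\gamma_k=\gamma_1k^{-\nu}$ with $\gamma_1>0$ and $0<\nu<1$, then the iteration $x^{k+1}=T_{\gamma_k}(x^k)$ converges strongly to $x^*$.*

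*Proof* 1. The right-hand side is Lipschitz, so solutions are global and continuously differentiable. By Lemma 3.1,
$$V(x(t+\alpha))\le(1-c\alpha)V(x(t))+o(\alpha)\quad\text{as }\alpha\downarrow0.$$
The locally Lipschitz function $e^{ct}V(x(t))$ is therefore nonincreasing. Now use (i) and (ii).

2. Let $V_k$ be the function (12) for $\gamma=\gamma_k$. For large $k$, we have $a=1$ and $b=\gamma_k/h$. The set $\mathcal P$ does not depend on $\gamma$, so (12) shows that $\gamma_{k+1}V_{k+1}^2\le\gamma_kV_k^2$. By (iii),
$$\sqrt{\gamma_{k+1}}\,V_{k+1}(x^{k+1})\le\Big(1-\frac{\delta\gamma_k}{2h}\Big)\sqrt{\gamma_k}\,V_k(x^k).$$
By (ii), $\|x^k-x^*\|=O\big(k^{\nu/2}\exp(-\frac\delta{2h}\sum_{j<k}\gamma_j)\big)$, which tends to zero. □

## 4 Examples

Table 1 compares the stepsizes allowed by (3) and by (16) when $\alpha_k=1$. For a constant $\alpha_k=\alpha<1$, the middle column stays the same, whereas the upper endpoints in the last column are divided by $\alpha$.

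**Table 1** Admissible stepsizes for $\mu=1$, $L=2$ and $\alpha_k=1$, rounded to three decimals.

| $\lambda$ | Condition (3) | Condition (16) |
|---|---|---|
| 0 | ]0, 0.500[ | ]0, 0.500[ |
| 0.10 | ]0.128, 0.372[ | ]0, 0.495[ |
| 0.13 | ]0.208, 0.292[ | ]0, 0.491[ |
| 0.30 | none | ]0, 0.450[ |
| 0.48 | none | ]0, 0.320[ |

The first example shows that the distance to $x^*$ cannot serve as the function $V$.

**Example 4.1** Let $\mathcal H=\mathbb R^2$, $\mathcal F=I$ and $K(x)=\{z:z_2=\lambda x_1\}$, with $0<\lambda<1$. Assumption 2.1 holds with $\mu=L=1$. We have $x^*=0$ and $T_\gamma(x)=((1-\gamma)x_1,\lambda x_1)$. At $x=(1,\lambda/2)$,
$$\langle T_\gamma(x)-x,x\rangle=\lambda^2/4-\gamma.$$
So, if $\gamma<\lambda^2/4$, then $\|(1-\alpha)x+\alpha T_\gamma(x)\|>\|x\|$ for every $\alpha>0$.

We next examine the constant $\gamma_+$. Like the nonuniqueness example in [7, Theorem 3.6], our construction combines a scaled rotation with a linearly shifted subspace.

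**Proposition 4.1** *Let $\mu,L>0$ satisfy $9\mu^2\le8L^2$, and let $0\le\lambda<\mu/L$ and $\alpha\in\,]0,1]$. Suppose that*
$$\alpha\gamma\ge\Big(1+\frac{6\lambda\sqrt{1-\alpha}}\alpha\Big)\gamma_+.\tag{22}$$
*Then there are a QVI in $\mathbb R^4$ satisfying Assumption 2.1 with these constants, and a starting point, for which Algorithm 3.1 with $\theta_k=0$ and $\alpha_k=\alpha$ does not converge to the solution.*

*Proof* Identify $\mathbb R^4$ with $\mathbb C^2$. Write $(x|y)=x_1\bar y_1+x_2\bar y_2$, so that $\langle x,y\rangle=\operatorname{Re}(x|y)$. The operator
$$\mathcal F:=\operatorname{diag}\big(\mu+i\sqrt{L^2-\mu^2},\ \mu-i\sqrt{L^2-\mu^2}\big)$$
is $\mu$-strongly monotone and $L$-Lipschitz. Put
$$r:=\frac\mu L,\qquad t:=\frac{\alpha\gamma L^2}\mu,\qquad w:=\frac{36(1-\alpha)r^2}{\alpha^2}.$$
Then $G:=I-\alpha\gamma\mathcal F=\operatorname{diag}(g,\bar g)$, where
$$\operatorname{Re}g=1-r^2t,\qquad\sigma^2:=|g|^2=1-r^2+r^2(t-1)^2\ge\tfrac19.$$
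By (22), $t-1\ge\sqrt{1-\lambda^2/r^2}+\lambda\sqrt w/r$. In particular, $t>1$, and squaring gives
$$1-\sigma^2\le\lambda^2(1-w).\tag{23}$$

If $t\ge2$, take $K(x)=\mathbb C^2$ for all $x$. Then $x^*=0$, $\sigma\ge1$ and $\|x^{k+1}\|=\sigma\|x^k\|$, so any $x^1\ne0$ proves the claim.

Now let $1<t<2$, so that $\sigma<1$. We have
$$\sigma^2-\operatorname{Re}g=r^2t(t-1)\ge0,\qquad\sigma^2+\operatorname{Re}g=2-r^2t(3-t)\ge2-\tfrac94r^2\ge0.$$
Thus $|\operatorname{Re}g|\le\sigma^2\le|g|$. As $d$ runs over the unit sphere, $(Gd|d)$ runs over the segment joining $g$ and $\bar g$. Hence there are a unit vector $d$ and a complex number $\zeta$ with
$$(Gd|d)=\sigma^2\zeta,\qquad|\zeta|=1,\qquad1-\operatorname{Re}\zeta=\frac{r^2t(t-1)}{\sigma^2}\le18r^2.$$
The vector $e:=\zeta d-Gd$ satisfies $(e|Gd)=0$ and $\|e\|^2=1-\sigma^2$. Let $C$ be the complex line spanned by $Gd$, and set
$$\xi:=\frac{1-(1-\alpha)\bar\zeta}\alpha,\qquad K(x):=C+\xi\,(x|d)\,e.$$
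Then $P_{K(x)}(z)=P_C(z)+\xi(x|d)e$, and
$$|\xi|^2=1+\frac{2(1-\alpha)(1-\operatorname{Re}\zeta)}{\alpha^2}\le1+w.$$
By (23), $|\xi|^2\|e\|^2\le\lambda^2(1-w^2)\le\lambda^2$. So Assumption 2.1 holds, and $x^*=0$.

One iteration of the algorithm is the complex-linear mapping
$$A(x)=(1-\alpha)(x-P_C(x))+P_C(Gx)+\alpha\xi(x|d)e.$$
Since $d=\bar\zeta(Gd+e)$, we have $d-P_C(d)=\bar\zeta e$. Therefore,
$$A(d)=Gd+\big((1-\alpha)\bar\zeta+\alpha\xi\big)e=Gd+e=\zeta d.$$
Starting from $x^1=d$, all iterates $x^k=\zeta^{k-1}d$ have norm one. □

For $\alpha=1$, condition (22) becomes $\gamma\ge\gamma_+$. Combining this with Theorem 3.2 gives the exact stepsize range of the gradient projection method.

**Corollary 4.1** *Let $\mu,L,\gamma>0$, $9\mu^2\le8L^2$ and $0\le\lambda<\mu/L$. The iteration $x^{k+1}=T_\gamma(x^k)$ converges to the solution, for every QVI satisfying Assumption 2.1 with these constants and every starting point, if and only if $\gamma<\gamma_+$. In that case the convergence is R-linear.*

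For each fixed $\alpha<1$, the factor in (22) tends to one as $L/\mu\to\infty$, because $\lambda<\mu/L$. In this sense, (16) is also asymptotically exact for the relaxed method.

## 5 Conclusions

For strongly monotone and Lipschitz continuous QVIs satisfying (2) with $\lambda<\mu/L$, the two-sided stepsize condition of [4, Theorem 3.1] can be replaced by the upper bound $\gamma\limsup_k\alpha_k<\gamma_+$. With vanishing, nonsummable relaxation parameters, the method can therefore be run without knowing $\mu$, $L$ or $\lambda$. The bound on $\lambda$ cannot be improved for this class, by [7]. The bound $\gamma_+$ is exact for the gradient projection method when $L/\mu\ge3/(2\sqrt2)\approx1.061$. For $\lambda>0$, we have not determined the exact stepsize threshold when $L/\mu$ is smaller than this, or when the relaxation parameter is a fixed $\alpha<1$.
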